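# Constant-Competitive Online Learning of Warm Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn initializations for a solver whose running time is the distance from its initialization to the solution. Instances arrive online, and the learner is compared with a family of moving predictions chosen in hindsight. For $k$ predictions, Srinivas and Blum bounded the competitive ratio of the search time between $\Omega(k)$ and $O(k^2)$. We show that the right quantity is $(\sum_a\sqrt{\psi_a})^2\le k$, where $\psi_a$ is the share of the benchmark's cost borne by prediction $a$. In every metric space, one deterministic learner attains this ratio up to a universal constant, for all $k$ and $\psi$ at once. A matching lower bound holds for every $\psi$. Equivalently, the learner is constant-competitive with every portfolio that divides a processor, at arbitrary fixed rates, among any number of moving predictions. The result concerns search time, and the learner is not claimed to be computationally efficient.

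## 1 Introduction

Learning an initialization is a basic way to transfer experience between tasks. For matching and flow problems, there are solvers whose running time is bounded in terms of the distance between a predicted solution and the true one [2, 3]. A good fixed prediction can be learned from samples [2] or online [4].

One prediction is of little use when the tasks form several groups that drift over time. Srinivas and Blum [1] introduced *online ball search* to model this situation. Each day the learner may run the solver from several points, and it pays for all the runs. The benchmark keeps $k$ moving predictions. It pays for their movement and for the distance from the day's solution to the nearest one. Their work leaves the optimal competitive ratio open.

The number $k$ is also a crude description of a task sequence, since a group that rarely occurs should need little of the processor. An operator who knew the predictions could run them in parallel at unequal rates. We ask whether a learner that knows neither the predictions nor the rates can do as well.

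We prove that it can, up to a universal constant. The constant does not depend on the metric, the horizon, the number of predictions or the spread of their rates. In particular, the optimal ratio of search time against $k$ predictions is $\Theta(k)$, and neither randomization nor knowledge of $k$ is needed.

For an illustration, suppose that $s$ of the $k$ predictions bear all but a fraction $\zeta$ of the benchmark's cost. Our ratio is then $O(s+\zeta k)$. It is constant when $s=O(1)$ and $\zeta=O(1/k)$, whereas the bounds of [1] for that benchmark grow polynomially in $k$.

## 2 Related work

The closest work is that of Srinivas and Blum [1]. They give a deterministic $O(k^4\log^2k)$-competitive algorithm that does not know $k$, and this bound includes the time spent on scheduling. For search time alone, which is our objective, they obtain $O(k^2)$ by a reduction to the $k$-server problem. They also observe that a factor $\Omega(k)$ is necessary.

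That reduction loses a factor $k$ on top of the server ratio. Combined with a recent randomized $k$-server bound [6], it gives $O(k\log^2k)$ for known $k$ and an oblivious adversary. The server ratio cannot be improved in general [7]. Our proof does not use server algorithms.

Learning several fixed predictions from samples is studied in [1, 5]. Dividing time among solvers at unequal rates goes back to Levin [8]. Tsallis entropy has been used to measure task similarity in bandit meta-learning [9]. Here its value at order $1/2$ determines the competitive ratio.

We adapt several classical techniques. Deriving a learner from the value of the remaining game is standard in online learning [12]. Lemma 4.2 is a discrete form of Frostman's lemma [10, 11]. We also use Vitali coverings and maximal-function arguments [11], and a first-moment count of paths like the one for increasing subsequences [13]. All the forms needed for the main theorem are proved below.

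## 3 Problem formulation

### 3.1 Online ball search

Let $(X,d)$ be a metric space with a default initialization $o$. Write $B(p,r)$ for a closed ball and $\bar d=\max\{1,d\}$. A solver started at $p$ finds the solution $x$ in time $\bar d(p,x)$.

On day $t$ there is a hidden solution $x_t$. Knowing $x_1,\dots,x_{t-1}$, the learner chooses a list of balls with radii at least $1$. It pays the sum of the radii up to and including the first ball that contains $x_t$, and then observes $x_t$. Its total payment over $T$ days is $\mathrm{Cost}$.

Allowing runs to be paused and resumed changes costs by at most a constant factor. Indeed, the region searched within time $C$ is a union of balls of total radius at most $C$, and one can list these for $C=1,2,4,\dots$.

**Definition 3.1.** A family of $k$ *moving predictions* consists of points $p_{a,t}$ for $a=1,\dots,k$, with $p_{a,0}=o$, and an assignment of each day $t$ to an index $a_t$. The cost of prediction $a$ is
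$$\Lambda_a=\sum_{t}d(p_{a,t-1},p_{a,t})+\sum_{t:\,a_t=a}\bar d(p_{a,t},x_t).$$
Put $\Lambda=\sum_a\Lambda_a$ and $\psi_a=\Lambda_a/\Lambda$. The *effective number* of predictions is
$$k_{\rm eff}(\psi)=\Big(\sum_a\sqrt{\psi_a}\Big)^2\le k.$$

In terms of the Tsallis entropy $H_{1/2}(\psi)=2(\sum_a\sqrt{\psi_a}-1)$, we have $k_{\rm eff}=(1+H_{1/2}/2)^2$.

### 3.2 Search with a known portfolio

A *portfolio* runs prediction $a$ at a fixed rate $w_a>0$, where $\sum_aw_a\le1$. Its searching and its movement are both charged at that rate, for a total of $\sum_a\Lambda_a/w_a$. By Cauchy–Schwarz,
$$\inf_w\sum_a\frac{\Lambda_a}{w_a}=\Big(\sum_a\sqrt{\Lambda_a}\Big)^2=k_{\rm eff}(\psi)\,\Lambda. \tag{1}$$

It is convenient to express this benchmark through the solutions alone.

**Definition 3.2.** A *track* is a set of days $P=\{t_1<\dots<t_n\}$. Its length is $L(P)=\sum_{j=1}^n\bar d(x_{t_{j-1}},x_{t_j})$, where $x_{t_0}=o$. Define
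$$\mathrm{OPT}(x_1,\dots,x_T)=\min\Big(\sum_P\sqrt{L(P)}\Big)^2,$$
where the minimum is over all partitions of the days into tracks.

By the triangle inequality, the days assigned to prediction $a$ form a track of length at most $2\Lambda_a$. Hence every family of moving predictions satisfies
$$\mathrm{OPT}\le2\,k_{\rm eff}(\psi)\,\Lambda. \tag{2}$$

## 4 Proposed algorithm

The learner has two components. Before each day, an outer algorithm assigns a price to every possible solution. An inner algorithm then finds the solution at a cost proportional to its price.

Throughout, *dyadic* means an integer power of two, and $O(\cdot)$ hides universal constants.

### 4.1 Inner algorithm

**Definition 4.1.** A finite set $Y\subseteq X$ is *thin* if $|Y\cap B(p,r)|\le r$ for all $p\in X$ and $r\ge1$. A price function $\pi:X\to[1,\infty)$ is *admissible* if its average over every thin set of dyadic size $C$ is at least $C$.

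Subsets of thin sets are thin, and so are singletons.

**Algorithm 1 (inner).** Given $\pi$, for $C=2,4,8,\dots$, search a cover of $\{x:\pi(x)<C\}$ by balls of total radius at most $6C$.

**Lemma 4.2.** *If $\pi$ is admissible, these covers exist, and Algorithm 1 finds each $x$ at cost at most $24\pi(x)$.*

*Proof.* Every thin subset of $S=\{\pi<C\}$ has fewer than $C$ points. Let $Y$ be a largest one.

If $x\in S\setminus Y$, then $Y\cup\{x\}$ is not thin. So $x$ lies in a ball of radius $r\ge1$ that contains at least $\lfloor r\rfloor\ge\lceil r\rceil/2$ points of $Y$. Round its radius up. For $x\in Y$, take $B(x,1)$.

These balls cover $S$, and each has an integer radius at most twice the number of points of $Y$ in it. By Lemma A.1, the triples of a disjoint subfamily cover $S$. Their total radius is at most $6|Y|$.

Finally, $x$ is found by the first dyadic $C>\pi(x)$, at total cost at most $12C\le24\pi(x)$. ∎

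### 4.2 Thin processes

**Definition 4.3.** A *thin process* is a finite rooted tree. Every internal node carries a thin set of dyadic size and has one child for each point of that set. A uniformly random walk from the root to a leaf generates $x_1,\dots,x_T$.

Thus the set $Y_t$ used on day $t$ is determined by the past, and $x_t$ is uniform in $Y_t$. The *weight* of day $t$ is $C_t=|Y_t|$. We write $C(S)=\sum_{t\in S}C_t$ and $W=\sum_tC_t$.

We show that thin processes have no cheap portfolios. The difficulty is that a track might use the same movement to collect days at many different scales. Bounding each scale separately would lose a factor equal to the number of scales. We avoid this by discarding some days, using five rules with a parameter $A\ge2$. The rules are stated in Appendix B and do not depend on any track. The remaining days are *kept*.

**Lemma 4.4.** *The discarded days have expected total weight $O(\mathbb EW/A)$.*

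*Proof sketch.* One rule removes a small initial part of certain groups of days. Each other rule specifies a subset of $Y_t$ before $x_t$ is drawn, and thinness makes these subsets small on average. The full proof is in Appendix B.

**Lemma 4.5.** *There is a constant $K_A$, depending only on $A$, with the following property. In every outcome, for every track $P$ and every dyadic $w\le1/A$, the kept days of $P$ weigh at most*
$$K_A\big(L(P)/w+wW\big).$$

*Proof sketch.* We classify days by the size of the cluster of $Y_t$ around $x_t$. Days with small clusters are handled by a covering argument in time. For most other days, so much weight has recently fallen near the track that its position can be located from the past. Once it is located, the contributions of successive scales decrease geometrically. The full proof is in Appendix C.

**Proposition 4.6.** *There is a universal constant $K$ such that every thin process satisfies $\mathbb EW\le K\,\mathbb E\,\mathrm{OPT}$.*

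*Proof.* Fix $A$ so that the kept days have expected weight at least $\mathbb EW/2$. Put $\varepsilon=\min\{1/A,\,1/(4K_A)\}$.

In each outcome take an optimal partition into tracks. For a track $P$, let $w_P$ be the largest dyadic number not exceeding $\varepsilon\sqrt{L(P)/\mathrm{OPT}}$. Then $\sum_Pw_P\le\varepsilon$ and $\sum_PL(P)/w_P\le2\,\mathrm{OPT}/\varepsilon$.

By Lemma 4.5, the kept weight is at most $2K_A\mathrm{OPT}/\varepsilon+W/4$. Taking expectations proves the claim with $K=8K_A/\varepsilon$. ∎

### 4.3 Learning the prices

For a finite history $\mathbf h$ of solutions, define
$$V(\mathbf h)=\sup\ \mathbb E\big[W-K\,\mathrm{OPT}(\mathbf h,\mathbf x)\big].$$
The supremum is over all thin processes, including the empty one. Here $\mathbf x$ is the sequence generated by the process, and $W$ is its weight.

**Algorithm 2 (outer).** On day $t$, with history $\mathbf h=(x_1,\dots,x_{t-1})$, run Algorithm 1 with
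$$\pi_t(x)=V(\mathbf h)-V(\mathbf h,x).$$

**Lemma 4.7.** *Each $\pi_t$ is admissible, and every sequence satisfies $\sum_{t\le T}\pi_t(x_t)\le K\,\mathrm{OPT}(x_1,\dots,x_T)$.*

*Proof.* The empty process gives $V(\mathbf h)\ge-K\,\mathrm{OPT}(\mathbf h)$. Together with Proposition 4.6, this gives $V(\emptyset)=0$.

A process may begin with any thin set $Y$ of dyadic size and continue arbitrarily after each of its points. Hence
$$V(\mathbf h)\ge|Y|+\frac1{|Y|}\sum_{y\in Y}V(\mathbf h,y).$$
For singletons, this shows inductively that $V$ is finite and that $\pi_t\ge1$. For general $Y$, it gives admissibility. The prices telescope to $V(\emptyset)-V(x_1,\dots,x_T)\le K\,\mathrm{OPT}$. ∎

### 4.4 Total cost upper bound

Lemmas 4.2 and 4.7, together with (1) and (2), give the main result.

**Theorem 4.8.** *In every metric space, Algorithm 2 has the following guarantee. For every solution sequence, every family of moving predictions, and all positive rates with $\sum_aw_a\le1$,*
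$$\mathrm{Cost}\le48K\,k_{\rm eff}(\psi)\,\Lambda\le48K\sum_a\frac{\Lambda_a}{w_a}.$$
*In particular, it is $O(k)$-competitive against $k$ moving predictions, simultaneously for all $k$.*

The learner is deterministic, so the sequence may be chosen adaptively. The dependence on $\psi$ is optimal.

**Theorem 4.9.** *For every probability vector $\psi$ with positive entries, there are a finite metric space and a number $\Lambda>0$ with the following property. Every randomized learner has expected cost at least $k_{\rm eff}(\psi)\Lambda/40$ on some sequence that admits predictions with $\Lambda_a\le\psi_a\Lambda$ for all $a$.*

The proof is in Appendix D. Table 1 compares the bounds.

| Method | Needs $k$ | Deterministic | Search time divided by $\Lambda$ |
|---|---|---|---|
| Direct algorithm [1] | no | yes | $O(k^4\log^2k)$ |
| Server reduction [1] | yes | yes | $O(k^2)$ |
| Server reduction with [6] | yes | no | $O(k\log^2k)$ |
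| Theorem 4.8 | no | yes | $O(k_{\rm eff}(\psi))$ |
| Lower bound, Theorem 4.9 | – | – | $\Omega(k_{\rm eff}(\psi))$ |

*Table 1. Only the first bound also covers scheduling time.*

Prices can also be averaged, which lets the learner use features of an instance. The next result is an online counterpart, with moving predictions, of the coarse-information setting of [1, Section 4]. It is proved in Appendix E.

**Corollary 4.10.** *Let $X$ have diameter at most $D$, where $D\ge1$. Let $\mathcal F$ be a finite class of classifiers that label each instance before its search. For $f\in\mathcal F$, let $\mathrm{OPT}_f$ be the sum of $\mathrm{OPT}$ over the subsequences sharing a label. Then a deterministic learner achieves*
$$\mathrm{Cost}=O\Big(\min_{f\in\mathcal F}\mathrm{OPT}_f+D\log|\mathcal F|\Big).$$

## 5 Summary

We determined the competitive ratio of search time in online ball search, for every distribution of cost among the benchmark's predictions. Learning the predictions and their processor shares online costs only a constant factor.

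Two limitations remain. The constant given by the proof is large. Also, we have no efficient way to evaluate $V$. For a finite space and a known horizon, its finite-horizon version can be computed by backward induction in exponential time. We do not know whether the same guarantee is possible with polynomial scheduling time.

## References

[1] V. Srinivas and A. Blum. Competitive strategies to use "warm start" algorithms with predictions. SODA, 2025. arXiv:2405.03661.

[2] M. Dinitz, S. Im, T. Lavastida, B. Moseley and S. Vassilvitskii. Faster matchings via learned duals. NeurIPS, 2021.

[3] S. Davies, B. Moseley, S. Vassilvitskii and Y. Wang. Predictive flows for faster Ford–Fulkerson. ICML, 2023.

[4] M. Khodak, M.-F. Balcan, A. Talwalkar and S. Vassilvitskii. Learning predictions for algorithms with predictions. NeurIPS, 2022.

[5] M. Dinitz, S. Im, T. Lavastida, B. Moseley and S. Vassilvitskii. Algorithms with prediction portfolios. NeurIPS, 2022.

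[6] OpenAI. Squared-logarithmic randomized k-server on arbitrary metrics. Preprint, github.com/openai/math, 2026.

[7] S. Bubeck, C. Coester and Y. Rabani. The randomized k-server conjecture is false! STOC, 2023.

[8] L. Levin. Universal sequential search problems. *Problems of Information Transmission*, 1973.

[9] M. Khodak, I. Osadchiy, K. Harris, M.-F. Balcan, K. Y. Levy, R. Meir and Z. S. Wu. Meta-learning adversarial bandit algorithms. NeurIPS, 2023.

[10] J. Howroyd. On dimension and on the existence of sets of finite positive Hausdorff measure. *Proceedings of the London Mathematical Society*, 1995.

[11] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[12] A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS, 2012.

[13] J. Hammersley. A few seedlings of research. Sixth Berkeley Symposium, 1972.

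[14] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

## Appendix A. Notations and covering lemmas

Intervals such as $[s,t)$ denote sets of days. A *rate* is a dyadic number $w\le1/A$. The rates sum to at most $2/A\le1$. For integers $i,g\ge0$, put
$$m_{i,g}=(A+i+g)^3,\qquad\text{so that}\qquad\sum_{i,g}\frac1{m_{i,g}}\le\frac2A. \tag{3}$$
We write $m$ when $(i,g)$ is clear. For $R\ge1$, define the maximal densities
$$\varphi_t^R(p)=\sup_{r\ge R}\frac{|Y_t\cap B(p,r)|}{r}\le1,\qquad\varphi_t=\varphi_t^1.$$

**Lemma A.1 (Vitali).** *A family of balls with finitely many distinct radii has a disjoint subfamily such that every ball meets a selected ball of at least its radius. Its center then lies in the double of that selected ball, and the whole ball lies in the triple.*

*Proof.* Go through the radii in decreasing order. For each radius, add a maximal collection of balls that keeps the selection disjoint. ∎

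**Lemma A.2 (covering in time).** *Let $U$ be a finite set of days, with numbers $z_t\in[0,Z]$ that are nondecreasing in $t$. Let $\ell_t\in(0,Z]$ be lengths whose ratios are dyadic. Suppose that every $t\in U$ satisfies*
$$C(U_t)\le\gamma\ell_t,\qquad\text{where}\quad U_t=\{s\in U:\ s\le t,\ \ell_s\le\ell_t,\ z_t-z_s<\ell_t\}.$$
*Then $C(U)\le4\gamma Z$.*

*Proof.* Repeatedly pick a remaining day $t$ with the largest $\ell_t$, choosing the latest in case of a tie, and remove $U_t$.

If $t'$ is picked after $t$, then either $z_{t'}\le z_t-\ell_t$, or $t'>t$ and $\ell_{t'}\le\ell_t/2$. So the real intervals $(z_t-\ell_t,\ z_t-\ell_t/2]$ of the picked days are disjoint. They lie in $(-Z,Z]$, so the picked lengths sum to at most $4Z$. ∎

## Appendix B. Discarded days (proof of Lemma 4.4)

Suppose that $Z_t\subseteq Y_t$ is determined before $x_t$ is drawn. Then
$$\mathbb E\sum_tC_t\mathbf 1\{x_t\in Z_t\}=\mathbb E\sum_t|Z_t|. \tag{4}$$
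For a rule of this kind, it is therefore enough to count the points of $Y_t$ that would trigger it.

### B.1 Clusters and types

Fix a day $t$ and an integer $i\ge0$. Consider the finite family of balls $B(z,r)$ with $z\in Y_t$, dyadic $r\ge1$, and $|Y_t\cap B(z,r)|\ge2^{-i}r$. Apply Lemma A.1 and call the selected balls *$i$-clusters*. They are disjoint, so
$$\text{the radii of the $i$-clusters sum to at most }2^iC_t. \tag{5}$$

Assign each $y\in Y_t$ to an $i$-cluster $B(z,\rho)$ of largest radius among those with $d(y,z)\le2\rho$. Write $\rho_t^i(y)$ for this radius. All these choices are made before $x_t$ is drawn.

If $B(y,r)$ belongs to the family, then $\rho_t^i(y)\ge r$. Since $B(y,2^i)$ always belongs to it, the assignment exists and $\rho_t^i(y)\ge2^i$.

Let $w$ be a rate with $wC_t\ge1$. The *type* of $y$ at rate $w$ is the pair $(i,g)$ defined by
$$i=\min\{i':\rho_t^{i'}(y)\ge wC_t\},\qquad\rho_t^i(y)=2^gwC_t.$$
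The *reach* of $y$ is $2^gC_t$. The type is *broad* if $2^g\ge m^6$, and *narrow* otherwise.

If a ball $B$ of radius $r\ge wC_t$ contains a point $y$ of type $(i,g)$, then
$$|Y_t\cap B|\le2^{3-i}r. \tag{6}$$
For $i=0$, this follows from thinness. For $i\ge1$, take a dyadic $r'\in[2r,4r)$. Then $B\subseteq B(y,r')$ and $r'>\rho_t^{i-1}(y)$, so $|Y_t\cap B(y,r')|<2^{1-i}r'$.

For dyadic $v$, define the *group*
$$G^{i,v}=\{t:\rho_t^i(x_t)=vC_t\}.$$
For each $i$, the groups partition the days. A day whose solution has type $(i,g)$ at rate $w$ belongs to $G^{i,2^gw}$. The running share of a group is
$$q_t^{i,v}=\frac{C(G^{i,v}\cap[1,t))}{C([1,t))},\qquad q_1^{i,v}=0.$$
These shares satisfy $\sum_vq_t^{i,v}\le1$.

### B.2 Remembered sets

Put $\eta=m^3$ for a broad type, and $\eta=m^32^{-\lceil i/2\rceil}$ for a narrow type.

Fix a rate $w$, a type $(i,g)$ and a scale $\ell>0$. Write $G=G^{i,2^gw}$ and $q=q_t^{i,2^gw}$. Call a day $u\in G\cap[1,t)$ *recent* if
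$$C_u\le\ell\qquad\text{and}\qquad C(G\cap(u,t))\le6m^2q\ell/w.$$
Let $M_t^{w,i,g}(\ell)$ be the set of points $p$ for which the recent days with $d(x_u,p)\le7w\ell$ weigh at least $\eta\ell$.

All recent days together weigh at most $6m^2q\ell/w+\ell$. Points more than $14w\ell$ apart use disjoint sets of days. So $M_t^{w,i,g}(\ell)$ is covered by at most $(6m^2q/w+1)/\eta$ balls of radius $14w\ell$. Summing over $w$ for a fixed type shows that
$$\text{these covers have total radius at most }98m^2\ell/\eta. \tag{7}$$

Define
$$M_t^w(\ell)=B(o,w\ell)\ \cup\bigcup_{(i,g)\text{ broad}}M_t^{w,i,g}(\ell).$$
Thinness, (3) and (7) give
$$\sum_{w:\,w\ell\ge1}|Y_t\cap M_t^w(\ell)|\le200\,\ell/A. \tag{8}$$

### B.3 The five rules

**Rule 1 (early days).** Discard $t$ if, for some $i$, its group $G=G^{i,v}$ satisfies $C(G\cap[1,t])\le C(G)/m_{i,0}$.

In every outcome, this removes weight at most $\sum_iW/m_{i,0}\le2W/A$.

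**Rule 2 (remembered points).** Discard $t$ if, for some rate with $wC_t\ge1$, either of the following holds:

- $x_t\in M_t^w(C_t)$.
- $x_t$ has a narrow type $(i,g)$ and lies in $M_t^{w,i,g}(\ell)\cup B(o,w\ell)$, where $\ell=2^{\lceil i/2\rceil}C_t$.

By (8), the first condition holds for $O(C_t/A)$ points. For a fixed narrow type, (6) and (7) bound the number of triggering points in the remembered sets by
$$2^{3-i}\cdot98\cdot2^{2\lceil i/2\rceil}C_t/m=O(C_t/m).$$
By (6), the balls around $o$ add at most $\sum_i\sum_w2^{3-i}w2^{\lceil i/2\rceil}C_t=O(C_t/A)$ points. By (3), the total is $O(C_t/A)$.

**Rule 3 (concentration within a cluster).** Suppose that, at some rate with $wC_t\ge1$, the point $x_t$ has a broad type $(i,g)$ and $i$-cluster $B(z,\rho)$. Discard $t$ if there is an $s<t$ such that, among the days $u\in G^{i,2^gw}\cap[s,t)$ with $C_u\le C_t$, both of the following hold:

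- Those with $x_u\in B(x_t,mwC_t)$ weigh at least $C_t$.
- Those with $x_u\in B(z,3\rho)$ weigh at most $m^4C_t$.

Fix the type and the cluster. They determine $w$, and $r=mwC_t=m2^{-g}\rho$ is at most $\rho$. Take the smallest $s$ that satisfies the second condition. Every triggering point $y$ satisfies the first condition for this $s$, and $B(y,r)\subseteq B(z,3\rho)$.

Hence at most $m^4$ triggering points can be pairwise more than $2r$ apart. By (6), the cluster has at most $m^4\cdot2^{3-i}\cdot2r$ triggering points. By (5), the sum over clusters is at most $16m^52^{-g}C_t\le16C_t/m$. The sum over types is $O(C_t/A)$.

**Rule 4 (points near lighter days).** Discard $t$ if there are a dyadic $c\le C_t$ and a day $s\le t$ with
$$\sum_{u\in[s,t]:\,C_u=c}c\,\varphi_u(x_t)>A\,(c/C_t)^{1/4}\,C([s,t]).$$

Fix an outcome and dyadic values $c\le c'$, and put $\lambda=A(c/c')^{1/4}$. For a day $t$ of weight $c'$, let $Z_t\subseteq Y_t$ be the set of points that trigger the rule with this $c$. We may assume $\lambda<1$, since otherwise $Z_t$ is empty. In particular, $c<c'$.

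For a day $u$ of weight $c$, let
$$E_u=\Big\{p\in\bigcup_tY_t:\ \varphi_u(p)>\lambda/2\Big\}.$$
Each point of this finite set is the center of a ball, of some radius $r\ge1$, that contains more than $\lambda r/2$ points of $Y_u$. By Lemma A.1, $E_u$ has a cover of total radius at most $4c/\lambda$.

Now go through the days in order, maintaining a stock of balls:

- On a day $u$ of weight $c$, add $\lceil2c/\lambda\rceil\le3c/\lambda$ copies of each ball in the cover of $E_u$.
- On a day of weight $c'$, perform $c'$ rounds. In each round, apply Lemma A.1 to the stock and remove the selected copies.

Let $y\in Z_t$, with witness $s$. The days with $y\notin E_u$ contribute at most $\lambda C([s,t])/2$ to the left side of the rule. Therefore
$$\sum_{u\in[s,t):\,C_u=c}\frac{2c}{\lambda}\mathbf 1\{y\in E_u\}>C([s,t]).$$
So more than $C([s,t])$ copies containing $y$ are added during $[s,t)$. There are at most $C([s,t])$ rounds during $[s,t]$, and each removes at most one copy containing $y$.

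Thus the stock covers $Z_t$ at the start of every round of day $t$. By Lemma A.1 and thinness, each of these rounds removes total radius at least $|Z_t|/3$. Let $W_c$ be the total weight of the days of weight $c$. Comparing the radius removed with the radius added gives
$$\sum_{t:\,C_t=c'}|Z_t|\le\frac{36\,c\,W_c}{\lambda^2c'}=\frac{36}{A^2}\Big(\frac c{c'}\Big)^{1/2}W_c.$$
The sum over $c\le c'$ is $O(W/A^2)$.

**Rule 5 (ends of long chains).** Fix a rate $w$ and dyadic numbers $c,b,h$ with $wc\ge1$ and $1\le h\le b/c$. In this rule, all day indices range over the days of weight $c$.

Let $Y_t'$ consist of the points of $Y_t$ whose reach at rate $w$ is at least $b$. Define a score $\omega_t$ that vanishes outside $Y_t'$, and for $y\in Y_t'$ equals
$$\omega_t(y)=\Big(\frac cb\Big)^3\mathbf 1\{y\in M_t^w(b)\}+2\sum_{s<t}\omega_s(x_s)\exp\Big(-\frac{d(x_s,y)}{hwc}-256\,hw\sum_{s<u\le t}\varphi_u^{wb}(x_s)\Big). \tag{9}$$
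Discard $t$ if $\omega_t(x_t)\ge1$ for some choice of these parameters.

We first claim that, for every $p$ and every $r\ge wc$,
$$|Y_t'\cap B(p,r)|\le32\,r\,\varphi_t^{wb}(p). \tag{10}$$
For $r\ge wb$, this is immediate. Otherwise, suppose the ball contains a point $y\in Y_t'$ of type $(i,g)$. Its cluster has radius $\rho\ge wb$ and lies in $B(p,4\rho)$. Hence $\varphi_t^{wb}(p)\ge2^{-i}/4$, and (6) gives (10).

Apply (10) at the radii $(1+v)hwc$ to obtain
$$\sum_{y\in Y_t'}e^{-d(p,y)/(hwc)}=\int_0^\infty e^{-v}\,|Y_t'\cap B(p,vhwc)|\,dv\le64\,hwc\,\varphi_t^{wb}(p).$$
Also, nonnegative numbers $f_t$ satisfy $\sum_tf_t\exp(-\beta\sum_{u\le t}f_u)\le1/\beta$, by comparison with an integral. Consequently $\Sigma=\sum_t\sum_{y\in Y_t}\omega_t(y)$ satisfies
$$\Sigma\le(c/b)^3\sum_t|Y_t\cap M_t^w(b)|+\frac c2\sum_s\omega_s(x_s).$$

The function $\omega_s$ is determined before $x_s$ is drawn, so the last term has expectation $\mathbb E\Sigma/2$. This is finite because the process is finite. The expected weight discarded with these parameters is therefore at most
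$$\mathbb E\Sigma\le2(c/b)^3\,\mathbb E\sum_t|Y_t\cap M_t^w(b)|.$$
Sum over $w$ using (8), and then over $h$ and $b$. Each day of weight $c$ contributes at most
$$\sum_{\text{dyadic }b\ge c}\Big(1+\log_2\frac bc\Big)\cdot2\Big(\frac cb\Big)^3\cdot\frac{200b}A=O(c/A).$$

Using (4) for Rules 2–4, each of the five rules removes expected weight $O(\mathbb EW/A)$. This proves Lemma 4.4. ∎

## Appendix C. Kept days of a track (proof of Lemma 4.5)

Fix an outcome, a nonempty track $P$ and a rate $w$. The type and the reach $e_t$ of a day are those of $x_t$ at rate $w$.

### C.1 A clock for the track

Let $\delta_s$ be the summand of $L(P)$ that ends on day $s$, with $\delta_s=0$ for $s\notin P$. Define
$$\theta_t=\sum_{s\le t}\Bigg(\frac{\delta_s}w+wC_s+\sum_{(i,g):\,s\in G^{i,2^gw}}\frac{wW}{m_{i,g}}\cdot\frac{C_s}{C(G^{i,2^gw})}\Bigg),\qquad\Theta=\theta_T.$$
By (3), $\Theta\le L(P)/w+2wW$. It is therefore enough to bound the kept weight by a multiple of $\Theta$ that depends only on $A$.

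Between days $s\le t$ of $P$, the track travels a distance at most $w(\theta_t-\theta_s)$. It always stays in $B(o,w\Theta)$. Moreover, for any days $s\le t$ and for $G=G^{i,2^gw}$,
$$C((s,t])\le\frac{\theta_t-\theta_s}w,\qquad C(G\cap(s,t])\le\frac{m\,C(G)}{wW}(\theta_t-\theta_s). \tag{11}$$

The days of $P$ with $wC_t<1$ weigh at most $|P|/w\le\Theta$. Let $P^*$ be the set of the other kept days of $P$.

For $t\in P^*$ of type $(i,g)$, define
$$H(t,\ell)=\{u\in G^{i,2^gw}:\ u<t,\ \ \theta_t-\theta_u<2\ell,\ \ C_u\le\ell,\ \ d(x_u,x_t)\le6w\ell\}.$$
The days in this set need not belong to $P$.

**Lemma C.1.** *Let $s\le t$ be days of $P^*$ with $\theta_t-\theta_s<\ell$, and let $s$ have type $(i,g)$. If $C(H(s,\ell))\ge\eta\ell\ge C_s$, then $x_t\in M_t^{w,i,g}(\ell)$.*

*Proof.* Put $G=G^{i,2^gw}$. The days of $G$ before $s$ weigh at least $C_s$. Since Rule 1 keeps $s$,
$$C(G\cap[1,t))\ge\tfrac12\,C(G\cap[1,s])\ge C(G)/(2m).$$
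Thus $q=q_t^{i,2^gw}\ge C(G)/(2mW)$.

For $u\in H(s,\ell)$, we have $\theta_t-\theta_u<3\ell$. By (11), $C(G\cap(u,t))\le6m^2q\ell/w$, so $u$ is recent on day $t$. Finally, $d(x_u,x_t)\le7w\ell$. ∎

### C.2 Narrow days

Let $U$ be the set of days of $P^*$ with a fixed narrow type $(i,g)$. Put $\ell_t=2^{\lceil i/2\rceil}C_t$, so that $\eta\ell_t=m^3C_t\ge C_t$.

Rule 2 keeps each $t\in U$. This has two consequences. First, $x_t\notin B(o,w\ell_t)$, so $\ell_t<\Theta$. Second, Lemma C.1 with $s=t$ gives $C(H(t,\ell_t))<\eta\ell_t$.

Apply Lemma A.2 with $z_t=\theta_t$. We have $U_t\subseteq H(t,\ell_t)\cup\{t\}$, so $C(U_t)\le2\eta\ell_t$ and $C(U)\le8\eta\Theta$.

A narrow type satisfies $2^g<(A+i+g)^{18}$, and hence $g=O(A+i)$. So the sum of $\eta=m^32^{-\lceil i/2\rceil}$ over all narrow types is finite and depends only on $A$.

### C.3 Broad days that are not anchored

Call a broad day $t\in P^*$ *anchored* if
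$$C(H(t,\ell))\ge m^3\ell\qquad\text{for every dyadic }\ell\text{ with }e_t\le\ell\le\Theta.$$

Fix a broad type, and let $Q$ be the set of days of $P^*$ of this type that are not anchored. Every $t\in Q$ satisfies $mC_t\le e_t\le\Theta$. We show that
$$C(Q)\le40\,\Theta/m. \tag{12}$$

Call $t\in Q$ *regular* if there is an earlier day $t^-\in Q$ such that
$$\theta_t-\theta_{t^-}<mC_t\qquad\text{and}\qquad C(\{u\in Q\cap[t^-,t):C_u\le C_t\})\ge C_t.$$

**Irregular days.** Apply Lemma A.2 to them with $z_t=\theta_t$ and $\ell_t=mC_t$. Each set $U_t$ weighs less than $2C_t$. So the irregular days weigh at most $8\Theta/m$.

**Regular days.** Choose the latest possible $t^-$. Then
$$C(\{u\in Q\cap(t^-,t]:C_u\le C_t\})<2C_t. \tag{13}$$
The days that witness regularity lie in $G=G^{i,2^gw}$, and their solutions lie within $mwC_t$ of $x_t$. So the first condition of Rule 3 holds with $s=t^-$, and the second must fail. The ball $B(z,3\rho)$ of that rule lies in $B(x_t,5we_t)$. Hence
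$$C(\{u\in G\cap[t^-,t):\ C_u\le C_t,\ d(x_u,x_t)\le5we_t\})>m^4C_t. \tag{14}$$

For each regular $t$, choose a dyadic $\ell_t\in[e_t,\Theta]$ with $C(H(t,\ell_t))<m^3\ell_t$. We will apply Lemma A.2 to the regular days, with these lengths and the clock $\theta$.

To do so, fix $t$, write $H=H(t,\ell_t)$, and consider $s\in U_t$. Then $e_s\le\ell_t$ and $\theta_t-\theta_s<\ell_t$. It follows that all days counted in (14) for $s$ belong to $H$. In terms of the second clock $z'_u=C(H\cap[1,u))$, this gives
$$z'_s-z'_{s^-}>m^4C_s.$$
In particular, $m^4C_s\le C(H)$. Also, any $u\le s$ with $z'_s-z'_u<m^4C_s$ lies in $(s^-,s]$.

By (13), Lemma A.2 now applies to the set $U_t$, with clock $z'$, lengths $m^4C_s$, $Z=C(H)$ and $\gamma=2/m^4$. It gives
$$C(U_t)\le8\,C(H)/m^4\le8\ell_t/m.$$

The application with the clock $\theta$ therefore bounds the regular weight by $32\Theta/m$. This proves (12). By (3), all broad days that are not anchored weigh at most $40\Theta$.

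### C.4 Anchored days

For an anchored day $t$, let $b_t$ be the smallest dyadic $b$ for which at least one of the following holds:

- $b\ge\Theta$.
- Some anchored day $s\le t$ has $e_s\le b$ and $\theta_t-\theta_s<b$.

Both conditions persist as $b$ increases. The first implies $x_t\in B(o,wb)$. When $b<\Theta$, the second allows us to apply Lemma C.1. Therefore
$$x_t\in M_t^w(b)\qquad\text{for every dyadic }b\ge b_t. \tag{15}$$
Since Rule 2 keeps $t$, it follows that $C_t<b_t$.

We apply Lemma A.2 to the anchored days, with clock $\theta$ and lengths $\ell_t=b_t/2<\Theta$. Fix $t$ and write $b=b_t$. By the minimality of $b_t$ and by (15), every $s\in U_t$ satisfies
$$e_s\ge b,\qquad C_s\le b,\qquad x_s\in M_s^w(b). \tag{16}$$
The solutions of these days are within $wb$ of one another. It remains to prove that $C(U_t)=O(Ab)$.

Split $U_t$ into consecutive blocks as follows. The first block ends on the last day of maximum weight, and the construction is repeated on the remaining days. Each block ends on one of its heaviest days, and these maximum weights strictly decrease from block to block. The $\theta$-durations of the blocks sum to at most $b$.

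Consider a block with last day $\tau$, maximum weight $c'=C_\tau$, and $\theta$-duration $\sigma$. Let $s_1<\dots<s_n$ be its days of some weight $c\le c'$. Let $h$ be the largest dyadic number not exceeding $(c'/c)^{1/8}$.

The parameters $(w,c,b,h)$ are allowed in Rule 5. By (16), each $x_{s_j}$ lies in $Y'_{s_j}$, and $x_{s_1}\in M^w_{s_1}(b)$. Since $s_n$ is kept, iterating (9) gives
$$1>\Big(\frac cb\Big)^32^{n-1}\exp\Big(-\frac{\sigma}{hc}-256\,hw\,F\Big), \tag{17}$$
where
$$F=\sum_{j<n}\ \sum_{u\in(s_j,s_{j+1}]:\,C_u=c}\varphi_u^{wb}(x_{s_j}).$$

Because $d(x_{s_j},x_\tau)\le wb$, we have $\varphi_u^{wb}(x_{s_j})\le2\varphi_u(x_\tau)$. Rule 4 keeps $\tau$, so by (11),
$$cF\le2A(c/c')^{1/4}\,C((s_1,\tau])\le2A(c/c')^{1/4}\,\sigma/w.$$
Take logarithms in (17), multiply by $c$, and substitute this bound and the value of $h$. This yields
$$cn=O\Big(c\log\frac{2b}c+A\,\sigma\,(c/c')^{1/8}\Big).$$

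Summing over dyadic $c\le c'$ shows that the block weighs $O(c'\log(2b/c')+A\sigma)$. Different blocks have distinct dyadic values $c'\le b$, and their durations sum to at most $b$. Hence $C(U_t)=O(Ab)$.

By Lemma A.2, the anchored days weigh $O(A\Theta)$. Adding the bounds from C.1–C.3 proves Lemma 4.5. ∎

## Appendix D. Lower bound (proof of Theorem 4.9)

Choose $R$ with $R\sqrt{\psi_a}\ge1$ for all $a$. Put $r_a=\lceil R\sqrt{\psi_a}\rceil$ and $N=\sum_ar_a$.

For each $a$, take a set of $r_a$ points at mutual distance $r_a$. All other distances between distinct points, including those to $o$, equal $N$. The set $Y$ of the $N$ points other than $o$ is thin. Draw $x_1,\dots,x_T$ independently and uniformly from $Y$.

Fix the learner's random seed. On each day, order $Y$ by the time at which the learner's list first covers each point. By thinness, reaching the $n$-th point costs at least $n$. The ranks of the solutions are independent and uniform on $\{1,\dots,N\}$. So for large $T$, the learner pays at least $TN/4$ with probability at least $0.9$.

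Move prediction $a$ once, to a point of the $a$-th set. If that set is requested $T_a$ times, then $\Lambda_a\le N+r_aT_a$. Put $\Lambda=8TR^2/N$. For large $T$, with probability at least $0.9$, every $a$ satisfies
$$\Lambda_a\le2Tr_a^2/N\le\psi_a\Lambda.$$

The required value of $T$ does not depend on the learner, and both events hold with probability at least $0.8$. Hence some sequence satisfying the second event has expected cost at least
$$\frac{TN}5=\frac{\Lambda N^2}{40R^2}\ge\frac{k_{\rm eff}(\psi)\,\Lambda}{40}.\qquad∎$$

## Appendix E. Instance features (proof of Corollary 4.10)

For $f\in\mathcal F$, let $\pi_t^f$ be the price function of Algorithm 2, computed from the earlier days to which $f$ gives the current label. By Lemma 4.7, $\sum_t\pi_t^f(x_t)\le K\,\mathrm{OPT}_f$.

Run Hedge with learning rate $1/D$ on the losses $\min\{D,\pi_t^f(x_t)\}$. Let $\bar\pi_t$ be the average of the functions $\min\{D,\pi_t^f\}$ under its current weights. For losses in $[0,D]$, the cumulative averaged loss of Hedge is at most $(L^*+D\ln|\mathcal F|)/(1-e^{-1})$, where $L^*$ is the loss of the best expert [14]. Hence
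$$\sum_t\bar\pi_t(x_t)\le2\Big(K\min_f\mathrm{OPT}_f+D\ln|\mathcal F|\Big).$$

Let $Y$ be thin, with dyadic size $C\ge2$. Since $Y\subseteq B(o,D)$, we have $C\le D$. By admissibility, fewer than $C/2$ points of $Y$ have $\pi_t^f<C/2$. So the average of $\min\{D,\pi_t^f\}$ over $Y$ is at least $C/4$.

Since also $\bar\pi_t\ge1$, the function $4\bar\pi_t$ is admissible. Running Algorithm 1 with it and applying Lemma 4.2 completes the proof. ∎
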